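# Near-Orthogonality in Deep Kernel Methods: Sample Complexity Nearly Linear in the Width for Isotropic Lipschitz Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Near-orthogonality regularization keeps the Gram matrix of $K$ RKHS functions close to the identity. We study machines that compose $L$ such layers, with every Gram matrix of spectral norm at most $\lambda\ge1$. The hidden kernel is assumed to be isotropic, with a dimension-free power series and a 1-Lipschitz feature map. The unit-bandwidth Gaussian kernel and the first-order arc-cosine kernel are examples. We prove that $\tilde O(K)\cdot\mathrm{poly}(L,\lambda^L,1/\varepsilon)$ samples suffice for generalization error $\varepsilon$, in any input dimension. Arguments that use only Lipschitz continuity give $K^2$, and we show that they cannot do better.

For the Gaussian kernel, $L\ge2$ and $\varepsilon\le 1/(100\sqrt L)$, every learning algorithm needs $\Omega(K\lambda^{L-1}/\varepsilon^2)$ samples in the worst case. At fixed depth and fixed $\lambda$, the sample complexity for this kernel is $\tilde\Theta(K/\varepsilon^2)$. Orthogonality therefore lowers the sample complexity of unit-norm layers from at least order $K^L$ to nearly linear in $K$.

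## 1 INTRODUCTION

Many kernel methods learn several functions $f_1,\dots,f_K$ in a reproducing kernel Hilbert space (RKHS) and use their values as a representation of the data. Xie, Póczos and Xing (2017) proposed to regularize such methods by penalizing a Bregman divergence between the Gram matrix $G_{ij}=\langle f_i,f_j\rangle$ and the identity. Their thesis was that this controls capacity in a way that the norms of the individual functions do not.

Their analysis supports this thesis only in part. The metric learning bound is of order $K/\sqrt N$ for $N$ samples even when the functions are orthogonal, and no lower bound shows that non-orthogonal functions do worse. They left deep kernel methods for future work.

In this work we show that the thesis holds in a strong form for deep machines, in which each layer applies $K$ RKHS functions to the output of the previous layer. One benefit of near-orthogonality is immediate: it bounds the Lipschitz constant of each layer. This leads to a sample complexity quadratic in $K$, which is natural because even a linear orthonormal layer has order $K^2$ free parameters. We prove that the right dependence is nearly linear.

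The proof does not try to approximate the hidden representation. It describes the representation's matrix of inner products using about $K$ bits, up to an error with small *fourth* moment. Expanding the next kernel around this description gives a linear term and a remainder. The linear term is bounded by a known matrix in the semidefinite order, so it needs no description. The remainder is too small in Frobenius norm to affect $K$ nearly orthogonal functions. Repeating the step replaces the deep machine by a shallow one whose kernel comes from a short list.

Our contributions are as follows.

- For isotropic Lipschitz kernels (Section 3.2), we show that on any sample every machine is close to a one-layer machine for one of $\exp(\tilde O(K)\,\mathrm{poly}(L,\lambda^L,1/\varepsilon))$ kernels.
- We deduce generalization bounds for prediction and distance metric learning that need a number of samples nearly linear in $K$. They are polynomial in the depth when $\lambda\le1+O(\log L/L)$.
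- For the Gaussian kernel, $L\ge2$ and $\varepsilon\le1/(100\sqrt L)$, we prove a lower bound for all prediction algorithms. Up to logarithms, it determines the sample complexity as $K(\lambda^{L-1}/\varepsilon^2)^{\Theta(1)}$. At fixed $L$ and $\lambda$ we obtain the exact exponent of $\varepsilon$.
- We show that the upper bound fails without isotropy.

Section 2 discusses earlier work, Section 3 defines the model, Section 4 states the results and Section 5 concludes. All proofs are in the supplements.

## 2 RELATED WORKS

Cho and Saul (2009) introduced the arc-cosine kernels and multilayer kernel machines. Bohn et al. (2019) proved a representer theorem for compositions of learned RKHS layers, which is the model studied here. Maurer (2016) bounded the complexity of such compositions by a chain rule for Gaussian processes, and Laforgue et al. (2019) studied kernel autoencoders. For layers of $K$ orthonormal functions, the chain rule gives order $K/\sqrt N$ times a factor exponential in the depth. Hashimoto et al. (2023) give bounds in terms of norms of Perron–Frobenius operators, which is a different hypothesis. We know of no earlier sample bound that is subquadratic in $K$ at arbitrary depth and assumes only a spectral bound on the Gram matrices.

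Recent work on kernel ladders (Mohammadigohari, 2026; arXiv:2612.42374) uses one matrix that dominates all admissible kernel matrices. Zhang et al. (2016) place a class of networks in one RKHS whose norm bound grows very rapidly with depth. We use a finite family of dominating matrices. The recursion that generates it resembles that of the neural tangent kernel (Jacot et al., 2018).

For neural networks, Bartlett et al. (2017) and Jia et al. (2019) relate generalization to the spectra of the weight matrices. Vardi et al. (2022) study when spectral norms alone give width-independent bounds. Daniely and Granot (2019) save a factor of the width at constant depth for smooth coordinatewise activations. Daniely and Granot (2024) and Magen and Shamir (2023) prove lower bounds for general Lipschitz activations by an extension argument, which we adapt in Proposition 1.

## 3 METHOD

### 3.1 NEAR-ORTHOGONAL DEEP KERNEL MACHINES

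Let $k_0$ be any kernel on the input space with $k_0(x,x)\le1$, and let $k$ be a *hidden kernel* on $\mathbb R^K$, where $K\ge2$. A machine of depth $L$ computes

$$z_0(x)=x,\qquad z_l(x)=\big(f_{l,1}(z_{l-1}(x)),\dots,f_{l,K}(z_{l-1}(x))\big),\quad l=1,\dots,L.$$

The first-layer functions belong to the RKHS of $k_0$, and the others to the RKHS of $k$. Let $G_l$ be the Gram matrix of layer $l$. For $\lambda\ge1$, let $\mathcal M_\lambda$ be the set of machines with $\|G_l\|_{\rm op}\le\lambda$ for every $l$.

Xie et al. (2017) measure near-orthogonality by the largest absolute cosine between two functions, and by three divergences:

$$\Omega_{sfn}=\|G-I\|_F^2,\qquad \Omega_{vN}=\operatorname{tr}(G\log G-G)+K,\qquad \Omega_{ld}=\operatorname{tr}G-\log\det G-K .$$

Section 4.3 translates these measures into values of $\lambda$.

### 3.2 ISOTROPIC LIPSCHITZ KERNELS

We call $k$ *admissible* if it is the restriction to $\mathbb R^K$ of a kernel $k(u,v)=\langle\phi(u),\phi(v)\rangle$ on $\ell^2$ with the following properties.

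- **Isotropy.** For $u,v\ne0$, we have $k(u,v)=\sum_{m\ge0}c_m(\|u\|,\|v\|)\langle u,v\rangle^m$, where each $c_m$ is a positive semidefinite kernel on $(0,\infty)$.
- **Lipschitz continuity.** $\|\phi(u)-\phi(v)\|\le\|u-v\|$ and $\|\phi(0)\|\le1$.

By the *Gaussian kernel* we mean $e^{-\|u-v\|^2/2}$. It is admissible, with $c_m(r,s)=e^{-(r^2+s^2)/2}/m!$. Our upper bounds cover $e^{-\gamma\|u-v\|^2}$ after replacing $\lambda$ by $\max(1,2\gamma)\lambda$.

Mixtures $\int e^{-t\|u-v\|^2/2}d\nu(t)$ are admissible whenever $\nu$ is a probability measure on $[0,\infty)$ with mean at most 1. After rescaling, these include the rational quadratic kernels and the Matérn kernels of smoothness greater than 1.

The arc-cosine kernel $\pi^{-1}\|u\|\|v\|(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)$, with $\vartheta$ the angle between $u$ and $v$, is also admissible. Its power series in $\cos\vartheta$ has nonnegative coefficients. Lipschitz continuity follows from $k(u,u)=\|u\|^2$ and $k(u,v)\ge\langle u,v\rangle$.

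For $l\ge2$ we can write $z_l=F_l\phi(z_{l-1})$, where $F_l$ is a linear map into $\mathbb R^K$ with $F_lF_l^*=G_l$. Each such layer is $\sqrt\lambda$-Lipschitz. Since $\|z_1\|\le\sqrt\lambda$ and $\|z_l\|\le\sqrt\lambda(1+\|z_{l-1}\|)$, we have

$$\|z_L(x)\|\le\Gamma/2,\qquad \Gamma:=2L\lambda^{L/2}.$$

### 3.3 CASE STUDIES

**Prediction.** The hypothesis is $h(x)=\langle v,z_L(x)\rangle$ with $\|v\|\le1$. We set $B=\Gamma$.

**Distance metric learning.** Each example is a labeled pair, and the hypothesis is $h(x,x')=\|z_L(x)-z_L(x')\|^2$. We set $B=\Gamma^2$. For $L=1$ this is the model of Xie et al. (2017).

In both cases $|h|\le B$. The loss $\ell(h,y)$ is 1-Lipschitz in $h$, as the logistic and absolute losses are. We normalize it so that $\ell(0,y)=0$, which does not affect comparisons between hypotheses. We write $\mathcal L(h)$ for the expected loss and $\widehat{\mathcal L}(h)$ for the average loss on $N$ independent examples.

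## 4 ANALYSIS

Throughout, $c$ and $C$ denote positive absolute constants, and $\omega_n=\log^5(2K)\log(2n)$.

### 4.1 UPPER BOUNDS

The next two theorems hold for each row of the following table.

| Case | Hidden kernel | $q$ | $D$ | $A_*$ |
|---|---|---|---|---|
| (a) | any admissible kernel | 8 | $L^{17}\lambda^{4L}$ | $\Gamma^2$ |
| (b) | Gaussian | 4 | $L^{17}\lambda^{4L}$ | $\Gamma^2$ |
| (c) | Gaussian | 2 | $(2\lambda)^{2^{L+2}}$ | $(2\lambda)^{2^L}$ |

A matrix $U\in\mathbb R^{n\times K}$ satisfies $UU^\top\preceq S$ exactly when its columns are the values of $K$ functions with Gram matrix at most $I$ in the RKHS of the kernel matrix $S$. The first theorem thus reduces deep machines to shallow ones.

**Theorem 1.** *Fix inputs $x_1,\dots,x_n$ and $0<\varepsilon\le1$. There is a set $\mathcal S$ of positive semidefinite $n\times n$ matrices, with diagonal entries at most $A_*$ and*

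$$\log|\mathcal S|\le CDK\omega_n\,\varepsilon^{-q},$$

*that has the following property. For every machine in $\mathcal M_\lambda$ there are $S\in\mathcal S$ and $U\in\mathbb R^{n\times K}$, with rows $u_i$, such that*

$$UU^\top\preceq S,\qquad \frac1n\sum_{i=1}^n\|z_L(x_i)-u_i\|^2\le\varepsilon^2 .$$

**Theorem 2.** *Consider either task of Section 3.3 and any data distribution. With probability at least $1-\delta$, all hypotheses built from $\mathcal M_\lambda$ satisfy*

$$|\mathcal L(h)-\widehat{\mathcal L}(h)|\le CB\left[\Big(\frac{DK\omega_N}{N}\Big)^{1/q}+\sqrt{\frac{\log(2/\delta)}N}\right].$$

*In case (c), the first term carries an additional factor $\log(2N)$.*

The theorem has three consequences. First, apart from logarithms, the width enters only through $K/N$, and the input dimension does not enter. Second, in cases (a) and (b) the depth enters polynomially whenever $\lambda\le1+O(\log L/L)$, and in particular for orthonormal layers. Third, case (c) gives the rate $\tilde O(\sqrt{K/N})$ at every fixed $L$ and $\lambda$.

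### 4.2 LOWER BOUNDS

**Theorem 3.** *Let the hidden kernel be Gaussian, and let $k_0$ be the Gaussian kernel on a Euclidean space of sufficiently large dimension. Let $L\ge2$ and $0<\varepsilon\le1/(32\sqrt L)$. Fix any $K\times K$ matrix $G_*\succeq0$ with largest eigenvalue $\lambda\ge1$. There are*

$$n\ge\frac{K\lambda^{L-1}}{2048\,\varepsilon^2}$$

*inputs $x_i$ of norm $\sqrt2$, and numbers $\theta$ and $t\ge\varepsilon$, with the following property. For every $y\in\{\pm1\}^n$, some predictor with $G_1=I$ and $G_2=\dots=G_L=G_*$ satisfies $h(x_i)=\theta+ty_i$ for all $i$.*

*Consequently, every algorithm given at most $n/2$ noiseless examples has expected absolute error at least $\varepsilon/2$ for some such predictor, under the uniform distribution on these inputs.*

The next statement shows that isotropy cannot be dropped from Theorem 2.

**Proposition 1.** *For every sufficiently large even $K$, there is a hidden kernel on $\mathbb R^K$ whose feature map is 1-Lipschitz and bounded by 1, for which the following holds. With a linear input kernel, predictors of depth two with $G_1=G_2=I$ realize all sign patterns on $cK^2$ unit vectors with margin $c$.*

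### 4.3 CONSEQUENCES FOR THE REGULARIZERS

Impose one constraint on all the layers. Let $N^*(\varepsilon)$ be the least number of examples with which some algorithm achieves expected excess absolute loss at most $\varepsilon$ relative to the resulting predictors. We take the worst case over input kernels and distributions.

**Corollary 1.** *For the Gaussian hidden kernel, $L\ge2$ and $0<\varepsilon\le1/(100\sqrt L)$,*

$$cK\,\frac{\lambda^{L-1}}{\varepsilon^2}\ \le\ N^*(\varepsilon)\ \le\ K\log^6(2K)\Big(\frac{\lambda^{L-1}}{\varepsilon^2}\Big)^{C},$$

*where $\lambda$ is given below. At fixed $L$ and $\lambda$, $N^*(\varepsilon)=\tilde\Theta(K/\varepsilon^2)$.*

| Constraint on each layer | $\lambda$ |
|---|---|
| Orthonormal functions | $1$ |
| $\Omega(G)\le\tau$, for any of the three divergences | $1+\sqrt\tau$ |
| Unit norms and absolute cosines at most $s\in[0,1]$ | $1+(K-1)s$ |
| Unit norms only | $K$ |

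The first and last rows compare functions of the same norms. Orthogonality alone reduces the dependence on the width from at least $K^L$ to nearly linear.

The second row says how strong the regularization must be. For fixed $K$ and $\varepsilon=1/(100L)$, the sample complexity is polynomial in $L$ if and only if $\tau=O((\log L/L)^2)$.

## 5 CONCLUSIONS AND FUTURE WORKS

For isotropic Lipschitz kernels, near-orthogonal deep machines generalize from a number of samples that is nearly linear in their width and polynomial in $L$, $\lambda^L$ and $1/\varepsilon$. For the Gaussian kernel, both the factor $K$ and a polynomial dependence on $\lambda^L$ are necessary.

The exponents of $\lambda^L$ and $\varepsilon$ in cases (a) and (b) do not match the lower bound. We obtain the optimal exponent of $\varepsilon$ only for the Gaussian kernel, with a constant that is doubly exponential in $L$. Whether $\tilde O(K\lambda^L\mathrm{poly}(L)/\varepsilon^2)$ samples always suffice remains open. The results are statistical and do not give an efficient training algorithm.

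# SUPPLEMENTS

## A TWO MATRIX LEMMAS

For $U\in\mathbb R^{n\times K}$, put $|U|=\|U\|_F/\sqrt n$. For $X\in\mathbb R^{n\times n}$, put

$$\|X\|_{(p)}=\Big(n^{-2}\sum_{i,j}|X_{ij}|^p\Big)^{1/p},\qquad \|X\|_{(\infty)}=\max_{i,j}|X_{ij}|.$$

The symbol $\circ$ denotes the entrywise product. By the Schur product theorem, $X\preceq Y$ and $Q\succeq0$ imply $Q\circ X\preceq Q\circ Y$. We use two further standard facts.

**Fact 1** (Douglas, 1966). If $VV^\top\preceq PP^\top$, then $V=PW$ for some $W$ with $\|W\|_{\rm op}\le1$.

**Fact 2** (the perceptron cover; see Zhang, 2002). Let $a_1,\dots,a_m$ have norm at most 1. There is a set of at most $(2m+1)^{r^2/\eta^2}$ vectors that contains, for each $w$ with $\|w\|\le r$, some $w'$ with $\max_i|\langle w-w',a_i\rangle|\le\eta$.

To prove Fact 2, start from $w'=0$. While some $i$ violates the inequality, add $\eta\operatorname{sign}(\langle w-w',a_i\rangle)a_i$ to $w'$. Each step lowers $\|w-w'\|^2$ by more than $\eta^2$, so there are at most $r^2/\eta^2$ steps.

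The first lemma is the source of the linear dependence on $K$. The essential part is the factor $K^{-1/2}$ in (1).

**Lemma 1.** *Let $S\succeq0$ have diagonal entries at most $A$, and let $\xi>0$. The set $\mathcal Z=\{UU^\top:U\in\mathbb R^{n\times K},\ UU^\top\preceq S\}$ has a subset $\mathcal N$ with $\log|\mathcal N|\le CK\omega_nA^2/\xi^2$ such that every $Z\in\mathcal Z$ has some $\tilde Z\in\mathcal N$ with*

$$\|Z-\tilde Z\|_{(\infty)}\le\xi,\qquad \|Z-\tilde Z\|_{(4)}^2\le\frac{A\xi}{\sqrt K}.\tag{1}$$

*Proof.* Dividing $S$, $Z$ and $\xi$ by $A$, we may assume $A=1$. Let $\psi_i$ be the rows of $S^{1/2}$, so $\|\psi_i\|\le1$. By Fact 1, each $Z\in\mathcal Z$ can be written as

$$Z_{ij}=\langle\psi_i,\Pi\psi_j\rangle,\qquad 0\preceq\Pi\preceq I,\qquad \operatorname{rank}\Pi\le K.$$

Fix one such $\Pi$ for each $Z$.

The matrix $\Sigma=n^{-1}\sum_j\psi_j\psi_j^\top$ has trace at most 1, so its $i$-th largest eigenvalue is at most $1/i$. Let $J=\lceil\log_2K\rceil$. For $0\le b<J$, let $P_b$ project onto the eigenvectors with indices $2^b\le i<2^{b+1}$. Let $P_J$ project onto the remaining eigenvectors. Some of these projections may be zero. For all $b\le J$,

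$$\|P_b\Sigma P_b\|_{\rm op}\le2^{-b},\qquad \|\Pi P_b\|_F^2\le2^b .$$

The second inequality follows from the rank of $P_b$ when $b<J$, and from the rank of $\Pi$ when $b=J$.

For each $b$, apply Fact 2 to the vector $\Pi P_b$, the $n^2$ test vectors $\psi_i\psi_j^\top$, and the accuracy

$$\eta_b=\frac{\xi\,2^{b/2}}{4\sqrt K\,(J+1)^2}.$$

Group together the matrices $Z$ that receive the same approximants for all $b$. The logarithm of the number of groups is at most

$$\sum_{b=0}^J2^b\eta_b^{-2}\log(2n^2+1)=16K(J+1)^5\xi^{-2}\log(2n^2+1).$$

Let $\mathcal N$ contain one member of each group.

Suppose $Z$ and $\tilde Z$ are in the same group. Put $E=\Pi-\tilde\Pi$, so that $\|E\|_{\rm op}\le1$. Then $Z-\tilde Z=\sum_b\Delta^b$, where $\Delta^b_{ij}=\langle\psi_i,EP_b\psi_j\rangle$. We have $\|\Delta^b\|_{(\infty)}\le2\eta_b$, and summing gives the first bound in (1) because $2^J\le2K$. Moreover,

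$$\|\Delta^b\|_{(2)}^2=\frac1n\sum_i\psi_i^\top EP_b\Sigma P_bE\psi_i\le2^{-b}.$$

Therefore

$$\|\Delta^b\|_{(4)}^4\le\|\Delta^b\|_{(\infty)}^2\|\Delta^b\|_{(2)}^2\le\frac{\xi^2}{4K(J+1)^4}.$$

The triangle inequality gives the second bound. ∎

The second lemma shows that $K$ nearly orthogonal functions are barely affected by a kernel error of small Frobenius norm.

**Lemma 2.** *Let vectors $\Phi_1,\dots,\Phi_n$ have Gram matrix $M\preceq T+R$, where $T\succeq0$ and $R$ is symmetric. Let $F$ be a linear map into $\mathbb R^K$ with $\|F\|_{\rm op}^2\le\lambda$, and let $V$ have rows $F\Phi_i$. Then there is $V'\in\mathbb R^{n\times K}$ with*

$$V'V'^\top\preceq\lambda T,\qquad |V-V'|^2\le\lambda\sqrt K\,\|R\|_{(2)}.$$

*Proof.* Let $R_+$ be the positive spectral part of $R$. Then $VV^\top\preceq\lambda M\preceq\lambda(T+R_+)$. Fact 1 gives $n\times K$ contractions $W_1,W_2$ with

$$V=\sqrt\lambda\,\big(T^{1/2}W_1+R_+^{1/2}W_2\big).$$

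Take $V'=\sqrt\lambda\,T^{1/2}W_1$. Since $\|W_2W_2^\top\|_F\le\sqrt K$,

$$\|V-V'\|_F^2=\lambda\operatorname{tr}(R_+W_2W_2^\top)\le\lambda\sqrt K\,\|R\|_F .$$

Divide by $n$. ∎

## B PASSING THROUGH ONE LAYER

Write $F\phi(U)$ for the matrix with rows $F\phi(u_i)$.

**Lemma 3.** *Let $S\succeq0$ have diagonal entries at most $A$, where $A\ge1$, and let $0<p\le1/8$. There is a finite set $\mathcal T$ of positive semidefinite matrices with the following property. Whenever $U\in\mathbb R^{n\times K}$ satisfies $UU^\top\preceq S$ and $F$ maps into $\mathbb R^K$ with $\|F\|_{\rm op}^2\le\lambda$, there are $T\in\mathcal T$ and $U'\in\mathbb R^{n\times K}$ such that*

$$U'U'^\top\preceq\lambda T,\qquad |F\phi(U)-U'|\le3\sqrt{\lambda p}.$$

*In cases (a) and (b), $T_{ii}\le(\sqrt A+2)^2$ and $\log|\mathcal T|\le CK\omega_nA^4p^{-q/2}$. In case (c), $T_{ii}\le3A^2$ and $\log|\mathcal T|\le CK\omega_nA^3/p$.*

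*Proof in cases (a) and (b).* Let $\beta=1/p$ in case (a) and $\beta=1$ in case (b). Apply Lemma 1 with $\xi=p/(\beta A)\le p$. The resulting set $\mathcal N$ has the size claimed for $\mathcal T$, and we construct one matrix $T$ from each of its members. Let $Z=UU^\top$, let $\tilde Z$ be its approximant, and put $\Delta=Z-\tilde Z$.

*Step 1: making the norms known.* Define $r_i^2=\tilde Z_{ii}+2p$, so that $p\le r_i^2-Z_{ii}\le3p$. Using a fresh coordinate of $\ell^2$ for each point, set

$$\hat u_i=u_i+(r_i^2-Z_{ii})^{1/2}e_{K+i}.$$

Then $\|\hat u_i\|=r_i$ and

$$\|F\phi(\hat u_i)-F\phi(u_i)\|\le\sqrt{3\lambda p}.\tag{2}$$

The Gram matrix of the $\hat u_i$ is $Y+\Delta'$, where $Y=\tilde Z+2pI$ and $\Delta'$ is $\Delta$ with its diagonal set to zero. Since $Z\preceq S$ and $|\Delta_{ii}|\le p$,

$$\Delta'\preceq S-\tilde Z+pI.\tag{3}$$

*Step 2: derivatives of the kernel.* Let $\kappa_{ij}(t)=\sum_mc_m(r_i,r_j)t^m$. Lipschitz continuity, applied to two vectors of norm $r_i$ with inner product $t$, gives $\kappa_{ii}(r_i^2)-\kappa_{ii}(t)\le r_i^2-t$. Divide by $r_i^2-t$ and let $t\uparrow r_i^2$. By monotone convergence,

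$$\sum_{m\ge1}m\,c_m(r_i,r_i)\,r_i^{2m-2}\le1.$$

Since $c_m(r_i,r_j)^2\le c_m(r_i,r_i)c_m(r_j,r_j)$, the Cauchy–Schwarz inequality gives

$$\sum_{m\ge1}m\,|c_m(r_i,r_j)|\,(r_ir_j)^{m-1}\le1.\tag{4}$$

For $0\le x<1$ and $m\ge2$ we have $(m-1)x^{m-2}\le1/(1-x)$. Thus (4) implies

$$|\kappa_{ij}''(t)|\le\frac1{r_ir_j-|t|}\qquad\text{for }|t|<r_ir_j.$$

Both $|Z_{ij}|$ and $|\tilde Z_{ij}|$ are at most $\sqrt{(r_i^2-p)(r_j^2-p)}\le r_ir_j-p$. Hence $|\kappa''_{ij}|\le1/p$ between $Z_{ij}$ and $\tilde Z_{ij}$. For the Gaussian kernel, $\kappa_{ij}''(t)=e^{t-(r_i^2+r_j^2)/2}\le1$ on that interval. In both cases the bound is $\beta$.

*Step 3: linearization.* Define $\tilde M_{ij}=\kappa_{ij}(Y_{ij})$ and $Q_{ij}=\kappa'_{ij}(Y_{ij})$. Both matrices are positive semidefinite, by the Schur product theorem applied to each term of their series. By (4), the series for $Q$ converges and $Q_{ii}\le1$.

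Taylor's theorem shows that the Gram matrix $M$ of the vectors $\phi(\hat u_i)$ satisfies

$$M=\tilde M+Q\circ\Delta'+R,\qquad R_{ii}=0,\qquad |R_{ij}|\le\beta\Delta_{ij}^2/2 .$$

By (3), we have $M\preceq T+R$, where

$$T=\tilde M+Q\circ(S-\tilde Z+pI).$$

This matrix is positive semidefinite because $\tilde Z\preceq S$. It depends on $U$ only through $\tilde Z$. By (1),

$$\|R\|_{(2)}\le\frac\beta2\|\Delta\|_{(4)}^2\le\frac p{2\sqrt K}.$$

Lemma 2 and (2) now give $U'$ with error at most $\sqrt{\lambda p/2}+\sqrt{3\lambda p}\le3\sqrt{\lambda p}$.

Finally, $\tilde M_{ii}\le(1+r_i)^2$ and $r_i\le\sqrt A+1/2$, so

$$T_{ii}\le(1+r_i)^2+A-\tilde Z_{ii}+p=A+1+2r_i+3p\le(\sqrt A+2)^2 .$$

*Proof in case (c).* Apply Lemma 1 with $\xi=\sqrt{p/A}\le1$, which gives a set of the claimed size. Define $Z$, $\tilde Z$ and $\Delta$ as before. Now let

$$\tilde M_{ij}=\exp\big(\tilde Z_{ij}-\tilde Z_{ii}/2-\tilde Z_{jj}/2\big),\qquad \Phi_i=e^{\Delta_{ii}/2}\phi(u_i).$$

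The matrix $\tilde M$ is a Gaussian kernel matrix, so it is positive semidefinite with entries in $[0,1]$. Also $\|\Phi_i-\phi(u_i)\|\le\xi$, and $\langle\Phi_i,\Phi_j\rangle=\tilde M_{ij}e^{\Delta_{ij}}$. The Gram matrix of the $\Phi_i$ is therefore

$$M=\tilde M\circ\big(\mathbf 1\mathbf 1^\top+\Delta+\tfrac12\Delta\circ\Delta\big)+R,\qquad |R_{ij}|\le|\Delta_{ij}|^3\le\xi\Delta_{ij}^2 .$$

Since $-S\preceq\Delta\preceq S$, we have $S\circ S-\Delta\circ\Delta=(S-\Delta)\circ(S+\Delta)\succeq0$. Hence $M\preceq T+R$, where

$$T=\tilde M\circ\big(\mathbf 1\mathbf 1^\top+S+\tfrac12S\circ S\big)\succeq0,\qquad T_{ii}\le3A^2.$$

By (1), $\|R\|_{(2)}\le A\xi^2/\sqrt K=p/\sqrt K$. Lemma 2 gives $U'$ with error at most $\sqrt\lambda\,\xi+\sqrt{\lambda p}\le3\sqrt{\lambda p}$. ∎

## C PROOFS OF THE UPPER BOUNDS

**Proof of Theorem 1.** We construct sets $\mathcal S_l$ whose members have diagonal entries at most $A_l$.

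In cases (a) and (b), take $A_l=4l^2\lambda^l$. Then $\lambda(\sqrt{A_l}+2)^2\le A_{l+1}$. In case (c), take $A_1=\lambda$ and $A_{l+1}=3\lambda A_l^2$. Then $3\lambda A_l=(3\lambda^2)^{2^{l-1}}$, so $A_l\le(2\lambda)^{2^l}$. In every case $A_L\le A_*$.

Let $\mathcal S_1=\{\lambda M_0\}$, where $M_0$ is the kernel matrix of $k_0$ on the inputs. For $l<L$, apply Lemma 3 to each $S\in\mathcal S_l$ with $A=A_l$ and

$$p_l=\frac{\varepsilon^2\lambda^{l-L}}{9L^2}.$$

Let $\mathcal S_{l+1}$ consist of all the resulting matrices $\lambda T$. These sets do not depend on the machine.

Now fix a machine, and let $X_l$ be the matrix with rows $z_l(x_i)$. Put $U_1=X_1$, which satisfies $U_1U_1^\top\preceq\lambda M_0$. Given $U_l$, Lemma 3 with $F=F_{l+1}$ supplies $U_{l+1}$ with $U_{l+1}U_{l+1}^\top$ dominated by a member of $\mathcal S_{l+1}$. Because the layer is $\sqrt\lambda$-Lipschitz,

$$|X_{l+1}-U_{l+1}|\le\sqrt\lambda\,|X_l-U_l|+3\sqrt{\lambda p_l}.$$

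Thus $|X_L-U_L|\le\sum_{l<L}3\sqrt{\lambda^{L-l}p_l}\le\varepsilon$.

It remains to count $\mathcal S=\mathcal S_L$. In cases (a) and (b), since $q\le8$,

$$\sum_{l<L}A_l^4p_l^{-q/2}\le C\sum_{l<L}L^{8+q}\lambda^{4l+(L-l)q/2}\varepsilon^{-q}\le CL^{17}\lambda^{4L}\varepsilon^{-q}.$$

In case (c),

$$\sum_{l<L}A_l^3/p_l\le9L^3\lambda^L(2\lambda)^{3\cdot2^{L-1}}\varepsilon^{-2}\le9(2\lambda)^{2^{L+2}}\varepsilon^{-2}.$$

Multiplying by $CK\omega_n$ bounds $\log|\mathcal S|$. ∎

**Proof of Theorem 2.** Let $\mathcal H$ be the class of rescaled hypotheses $\Gamma h/B$, which take values in $[-\Gamma,\Gamma]$. We claim that on every sample and for $0<\varepsilon\le1$, it has an empirical $L^2$ cover of radius $6\varepsilon$ whose logarithmic size is at most

$$H\varepsilon^{-q},\qquad H=CDK\omega_N.\tag{5}$$

We will use $A_*^2\le16D$, which holds in all three cases.

For prediction, apply Theorem 1 with $n=N$. The vector of predictions is within $\varepsilon$ of $Uv$ in empirical $L^2$ norm. By Fact 1, $Uv=S^{1/2}w$ with $\|w\|\le1$, and the rows of $S^{1/2}$ have squared norm at most $A_*$. For each $S$, Fact 2 covers these vectors within $\varepsilon$ in every coordinate, at logarithmic cost $A_*\varepsilon^{-2}\log(2N+1)$. This gives (5).

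For metric learning, apply Theorem 1 to the $n=2N$ points in the pairs. For one pair, let $a\le\Gamma$ be the distance between its two representations, and let $b$ be the distance between the corresponding rows of $U$. The root mean square of $a-b$ over the pairs is at most $2\varepsilon$, and

$$|a^2-\min(b^2,\Gamma^2)|\le2\Gamma|a-b|.$$

For each $S$, Lemma 1 with $\xi=\varepsilon$ determines all the values $b^2$ within $4\varepsilon$, at logarithmic cost $CK\omega_nA_*^2\varepsilon^{-2}$. After division by $\Gamma\ge2$, the total error is at most $6\varepsilon$. This gives (5) again.

Let $\mathsf N(t)$ be the empirical $L^2$ covering number of $\mathcal H$ at radius $t$. Dudley's bound, in the form given by Srebro et al. (2010), states that the empirical Rademacher complexity of $\mathcal H$ is at most

$$4\alpha+\frac{12}{\sqrt N}\int_\alpha^\infty\sqrt{\log \mathsf N(t)}\,dt\qquad\text{for every }\alpha>0.$$

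The integrand vanishes for $t>\Gamma$, and by (5) it is at most $\sqrt H$ for $t\ge6$.

If $q\in\{4,8\}$ and $H\le N$, the choice $\alpha=6(H/N)^{1/q}$ bounds the complexity by $C\Gamma(H/N)^{1/q}$. The same bound is trivial when $H>N$. If $q=2$, the choice $\alpha=6/\sqrt N$ gives $C\Gamma\log(2N)\sqrt{H/N}$.

Multiply by $B/\Gamma$ to undo the rescaling. Symmetrization and contraction bound the expected supremum of $|\mathcal L-\widehat{\mathcal L}|$ by a constant multiple of the result. The losses lie in $[-B,B]$, so the bounded differences inequality completes the proof. ∎

## D PROOFS OF THE LOWER BOUNDS

We use the following *completion* step. Suppose functions $f_1,\dots,f_K$ in an infinite-dimensional RKHS have Gram matrix $G\preceq G'$, and fix finitely many points. Choose $g_1,\dots,g_K$ with Gram matrix $G'-G$, orthogonal to all the $f_i$ and to the kernel sections at those points. Then the functions $f_i+g_i$ have Gram matrix exactly $G'$ and unchanged values at those points.

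**Proof of Theorem 3.** By completion, it suffices to construct machines with $G_1\preceq I$ and $G_l\preceq G_*$ for $l\ge2$. Put

$$w=2\varepsilon\lambda^{-(L-1)/2}\le\frac1{16},\qquad m=\Big\lfloor\frac1{256w^2}\Big\rfloor\ge\frac{\lambda^{L-1}}{2048\varepsilon^2},\qquad n=Km.$$

For $a\le K$ and $i\le m$, take the input $x_{ai}=b_a+b_{ai}$, where all the vectors $b_a,b_{ai}$ are orthonormal. Distinct inputs have squared distance 2 if they share the index $a$, and 4 otherwise. Let $E$ be block diagonal with $K$ all-ones blocks of size $m$. The input kernel matrix is

$$M_0=e^{-2}\mathbf 1\mathbf 1^\top+(e^{-1}-e^{-2})E+(1-e^{-1})I\succeq(E+I)/5 .$$

*The first layer.* Let $0\le\beta\le(10m)^{-1/2}$. Given signs $y_{ai}$, prescribe

$$z_1(x_{ai})=(1/4-\beta y_{ai})\,e_a,$$

where $e_a$ is a coordinate vector of $\mathbb R^K$. The matrix $V$ of these values satisfies $VV^\top\preceq E/8+2m\beta^2I\preceq M_0$. By Fact 1, the values are attained by functions with Gram matrix at most $I$.

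*The second layer.* The function $g(u)=e^{-\|u\|^2/2}$ has RKHS norm 1. Its value at $z_1(x_{ai})$ is $\theta_0+y_{ai}w(\beta)$, where $\theta_0$ does not depend on the signs and

$$w(\beta)=e^{-(1/16+\beta^2)/2}\sinh(\beta/4)\ge\beta/5 .$$

At $\beta=(10m)^{-1/2}$ this is at least $1/(16\sqrt m)\ge w$. By continuity we can fix $\beta$ with $w(\beta)=w$.

Let $v$ be a unit eigenvector of $G_*$ with eigenvalue $\lambda$. The layer $u\mapsto\sqrt\lambda\,g(u)v$ has Gram matrix $\lambda vv^\top\preceq G_*$. Its output is $(\sqrt\lambda\,\theta_0+t_2y_{ai})v$, where $t_2=\sqrt\lambda\,w$.

*The later layers.* For any center $u_*$, the function

$$g_{u_*}(u)=\langle u-u_*,v\rangle\,e^{-\|u-u_*\|^2/2}$$

is a unit directional derivative of the kernel and has RKHS norm 1. Use the layers $u\mapsto\sqrt\lambda\,g_{u_*}(u)v$, with $u_*=\sqrt\lambda\,\theta_0v$ in layer 3 and $u_*=0$ afterwards. For $l\ge3$ the output is $t_ly_{ai}v$, where

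$$t_l=\sqrt\lambda\,t_{l-1}e^{-t_{l-1}^2/2}.$$

Every $t_l$ is at most $\lambda^{(l-1)/2}w\le2\varepsilon$. Hence $t_L\ge2\varepsilon e^{-2L\varepsilon^2}\ge\varepsilon$. The predictor $\langle v,z_L\rangle$ has the required values with $t=t_L$.

For the last claim, draw the signs uniformly. With at most $n/2$ examples, a uniform test point is unseen with probability at least $1/2$. Its sign is then independent of the sample, so any prediction has expected absolute error at least $t$. Some fixed sign pattern therefore gives expected error at least $\varepsilon/2$. ∎

**Proof of Proposition 1.** Let $K=2m$ and $d=\lfloor m/10\rfloor$. The Gilbert–Varshamov bound gives a code $\chi:\{\pm1\}^d\to\{0,1\}^m$ with pairwise Hamming distances at least $m/4$. For a constant $a\in(0,1]$, define

$$\psi\big(a\,\sigma\circ\chi(y)/\sqrt m,\ a\,e_j\big)=ay_j/4\qquad(\sigma\in\{\pm1\}^m,\ y\in\{\pm1\}^d,\ j\le d).$$

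Two such points with different $y$ or different $j$ are at distance at least $a/2$. So $\psi$ is well defined and 1-Lipschitz. Extend it to a 1-Lipschitz function on $\mathbb R^K$ with $|\psi|\le1$. The kernel

$$k(u,u')=\tfrac12\big(\psi(u)\psi(u')+e^{-\|u-u'\|^2/2}\big)$$

has a 1-Lipschitz feature map bounded by 1. In its RKHS, $\psi/\sqrt2$ has norm at most 1.

Use the linear kernel on the unit ball of $\ell^2$, and the inputs $x_{ij}=(e_i,e_j)/\sqrt2\in\mathbb R^{2m}$ for $i\le m$ and $j\le d$. Given sign vectors $y^1,\dots,y^m\in\{\pm1\}^d$, let $P$ have columns $\sigma^i\circ\chi(y^i)/\sqrt m$.

For uniform independent $\sigma^i$, the entries of $\sqrt mP$ are independent, centered and bounded by 1. Such an $m\times m$ matrix has operator norm at most $C_0\sqrt m$ with positive probability, for an absolute $C_0\ge1$ (Vershynin, 2018, Theorem 4.4.5). Fix signs for which this holds.

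With $a=1/(\sqrt2C_0)$, the first layer $\sqrt2a\operatorname{diag}(P,I)$ is a contraction. Take $(\psi/\sqrt2,0,\dots,0)$ as the second layer, and complete both Gram matrices to $I$. The first output coordinate at $x_{ij}$ is $ay^i_j/(4\sqrt2)$. ∎

## E PROOF OF COROLLARY 1

For unit norms and absolute cosines at most $s$, Gershgorin's theorem gives $\|G\|_{\rm op}\le1+(K-1)s$. The feasible matrix $G_*=(1-s)I+s\mathbf 1\mathbf 1^\top$ attains this value. The cases $s=0$ and $s=1$ are the first and last rows of the table.

Each divergence equals $\sum_i\varphi(\mu_i)$, where the $\mu_i$ are the eigenvalues of $G$. Here $\varphi\ge0$, $\varphi(1)=\varphi'(1)=0$, and $\varphi''(t)$ is $2$, $1/t$ or $1/t^2$. For $t\ge1$ it follows that

$$\frac{(t-1)^2}{2t}\le t-1-\log t\le\varphi(t)\le(t-1)^2 .$$

Hence $\Omega(G)\le\tau$ implies $\|G\|_{\rm op}\le1+\sqrt{2\tau}+2\tau\le(1+\sqrt\tau)^3$. Conversely, $G_*=I+\sqrt\tau\,vv^\top$ is feasible for any unit vector $v$.

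In every row, then, the constrained class lies in $\mathcal M_{\lambda^3}$. It also allows both $I$ and a Gram matrix with largest eigenvalue $\lambda$. Theorem 3 with accuracy $3\varepsilon$ gives the lower bound.

For the upper bound, use an approximate empirical risk minimizer over the constrained class, together with the bound in expectation from the proof of Theorem 2(b). This gives excess loss at most $\varepsilon$ once $N/\omega_N\ge K(L\lambda^L/\varepsilon)^C$. Since $L\le\varepsilon^{-2}$ and $\lambda^L\le\lambda^{2(L-1)}$, the stated number of examples suffices after enlarging $C$. Theorem 2(c) gives the claim for fixed $L$ and $\lambda$. ∎
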